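# Lambek Types Derive Every Recursively Enumerable Language in Dependent Lambek Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dependent Lambek Calculus ($\mathrm{Lambek}^D$) of Schaefer, Varner, Azevedo de Amorim and New, grammars are linear types, and every regular expression has an intrinsically verified parser. We ask whether this extends to the types built from literals by Lambek's three connectives, the tensor and its two residuals. All of these types denote regular languages. Nevertheless, over any alphabet with at least two letters, every recursively enumerable language is the set of strings derivable for one of them. It is $\Sigma^0_1$-complete to determine whether such a type has a parser, is provably unambiguous, or is provably equivalent to the empty grammar.

We trace this to the absence of two cancellation axioms for each letter. With all of them, every such type has a parser, and entailment between such types is decidable and agrees with the grammar semantics. If any one is left out, the lower bounds persist. The proofs use models over factor-closed languages, in which variable-free types can act as arbitrary unknown languages.

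## 1 Introduction

A language for verified parsing should reject incorrect parsers, and it should let us write parsers for the grammars it can express. $\mathrm{Lambek}^D$ [14] meets the first requirement by typing: a parser is a linear term, so it cannot drop, copy or reorder its input. Toward the second, its authors construct parsers for all regular expressions and for some context-free grammars. They also give a sound semantics in which a type assigns a set of parses to each string.

The calculus can express undecidable languages, so some types have no parser. One would expect no trouble, however, from the connectives of Lambek's original calculus [11]. Call a type a *Lambek type* if it is built from literals using only the tensor and the two linear function types, or *residuals*. It has no variables, unit, additives, inductive types or dependency. Its denotation accepts a regular language, since regular languages are closed under residuals [3]. In Lambek's decidable calculus, with letters as atoms, it derives at most one string, as the interpretation in the free group shows. Even with a lexicon, that calculus yields only context-free languages [12].

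On these types $\mathrm{Lambek}^D$ thus lies between a decidable calculus and a decidable semantics. We show that it is itself undecidable, and we give finitely many axioms that repair it. The *cancellation axioms* say, for each letter $c$, that a type $A$ is empty if $A\otimes c$ is empty, and likewise if $c\otimes A$ is empty.

**Theorem 1.1.** *Let the alphabet $\Sigma$ have at least two letters. Let $\mathsf T$ be $\mathrm{Lambek}^D$ together with a proper subset, possibly empty, of the $2|\Sigma|$ cancellation axioms.*

1. *For every recursively enumerable (r.e.) $K\subseteq\Sigma^*$ there is a Lambek type $A$ whose denotation accepts every string, but such that $\mathsf T$ derives a parse of $w$ in $A$ exactly when $w\in K$.*
2. *It is $\Sigma^0_1$-complete to determine whether a Lambek type has a parser in $\mathsf T$. The same holds for provable unambiguity, and for provable weak or strong equivalence with the empty grammar.*

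*With all the cancellation axioms, every Lambek type has a parser, and there is a parse transformer from one Lambek type to another exactly when the first language is included in the second.*

Our contributions, besides this dichotomy, are:

- A family of models of the whole of $\mathrm{Lambek}^D$, with a criterion for showing that a type has no parser.
- Variable-free Lambek types that simulate arbitrary language variables in these models.
- An encoding of Turing machines from which the additive connectives can be removed.

Section 2 illustrates the ideas, and Section 3 fixes the syntax. Section 4 gives the derivations inside the calculus. Section 5 builds the models and proves the lower bounds. Section 6 discusses related and future work.

## 2 Residuals by Example

We use Lambek's notation. The tensor is $A\cdot B$. The type $B/A$, written $A\multimap B$ in [14], takes its argument on the right, and $A\backslash B$ takes its argument on the left. A letter stands for its own literal. Throughout, $a$ and $b$ are distinct letters. This section is informal, and its claims are proved later.

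*An empty grammar.* A string parsed by $(b/a)\cdot a$ ends in $a$. Applying the function to its argument shows that the same string is $b$. The calculus can compare these two descriptions, and it derives $(b/a)\cdot a\vdash 0$.

*A grammar with no parser.* The type $b/a$ also accepts no strings. To conclude this from the previous example we must cancel the final $a$, and no axiom allows that. The axioms are consistent with an input that cannot be followed by $a$, and such an input belongs to $b/a$ vacuously. A parser sees only its input, so it cannot tell which situation it is in. Hence $b/a$ has no parser (Corollary 5.5).

*Types as variables.* Once some strings may fail to exist, the type $L\backslash(0/R)$ holds of $x$ when no string in $LxR$ exists. If $L$ and $R$ describe suitable brackets, we can choose independently for each $x$ whether its bracketing exists. The type then behaves like a variable.

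*Grids.* A hypothesis $H=\top\backslash(D/\top)$ gives a parse of $D$ for every extension of $H$ in both directions. Let the number of letters added on the left count time, and let the number added on the right count tape cells. If a parse of $D$ determines a label, then $H$ labels a grid. We arrange that a sequent is derivable when every labelling must either break the rules of a machine, run out of room, or show the machine answering *yes*.

## 3 Syntax and Entailment for Lambek Types

### 3.1 Conventions

We use the calculus of [14, §3], with its axioms of distributivity, $\sigma$-disjointness and $\mathsf{String}\cong\top$. Here $\mathsf{Char}=\bigoplus_{c\in\Sigma}c$ and $\mathsf{String}=\mathsf{Char}^*$. We read the size conditions as the semantics of [14] requires. Only small types have codes in the universes, and the type $\mathit{SPF}\,X$ of strictly positive expressions is not small, since it has the linear universe as a retract.

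For closed types, $A\vdash B$ means that there is a closed term of type $\uparrow(A\multimap B)$. *Weak equivalence* is entailment in both directions, and *strong equivalence* is isomorphism. Up to weak equivalence, the types form a bounded distributive residuated lattice, and we use its laws freely. Tensor binds more tightly than $\&$ and $\oplus$.

We write $\lceil w\rceil$ for the tensor of the letters of $w$. The string $w$ is *derivable* for $A$ if $\lceil w\rceil\vdash A$. We write $\mathcal L(A)$ for the set of strings that have a parse of $A$ in the grammar semantics.

Following [14, §4], $A$ *has a parser* if some type $A_\neg$ satisfies
$$A\mathbin{\&}A_\neg\vdash0\qquad\text{and}\qquad \mathsf{String}\vdash A\oplus A_\neg .$$
Having a parser is invariant under weak equivalence. A type $A$ is *unambiguous* if any two parallel maps into it are provably equal. Equivalently, the two projections out of $A\mathbin{\&}A$ are provably equal. Derivations are finite, so all these properties are r.e.

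### 3.2 Regular Expressions

We need three results from [14, §4.1]. Every regular expression has a parser. Every regular expression is weakly equivalent to the type $\mathsf{Trace}_D\,\mathit{init}\;\mathsf{true}$ of accepting traces of a deterministic finite automaton $D$. Finally, $\mathsf{Trace}_D\,s\;\mathsf{true}\mathbin{\&}\mathsf{Trace}_D\,s\;\mathsf{false}\vdash0$.

**Lemma 3.1.** *Let $A,B$ be regular expressions. If $\mathcal L(A)\subseteq\mathcal L(B)$, then $A\vdash B$. If the two languages are disjoint, then $A\mathbin{\&}B\vdash0$.*

*Proof.* By the results just quoted, it suffices to show $\mathsf{Trace}_D\,s\,v\vdash\mathsf{Trace}_{D'}\,s'\,v'$ whenever the first language is included in the second. Fold over traces of $D$. The output type at $(s,v)$ is the finite conjunction of $\mathsf{Trace}_{D'}\,s'\,v'$ over all $(s',v')$ for which the inclusion holds.

In the nil case both languages contain $\varepsilon$, so the nil constructor of $D'$ applies. In the cons case with letter $c$, the inclusion passes to the $c$-successors of $s$ and $s'$. We project onto that conjunct and apply the cons constructor of $D'$. ∎

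Since $\top\cong\mathsf{String}$, for every $m$ we obtain
$$\top\vdash\bigoplus_{j<m}\mathsf{Char}^j\oplus\mathsf{Char}^m\cdot\top,
\qquad
\top\vdash\bigoplus_{j<m}\mathsf{Char}^j\oplus\top\cdot\mathsf{Char}^m. \tag{1}$$
Also $(b/a)\cdot a\vdash b\mathbin{\&}\mathsf{String}\cdot a\vdash0$. Thus $0$ is weakly equivalent to $(b/a)\cdot a$, and $\top$ is weakly equivalent to $0/0$. Inside a Lambek type, $0$ and $\top$ will abbreviate these expressions.

### 3.3 Cancellation

**Definition 3.2.** The *cancellation axioms* are constants witnessing
$$0/c\vdash0\qquad\text{and}\qquad c\backslash0\vdash0\qquad(c\in\Sigma).$$

They hold in the grammar semantics. By residuation, they let us infer $A\vdash0$ from $A\cdot c\vdash0$ or from $c\cdot A\vdash0$.

## 4 Formal Grammar Theory with Residuals

### 4.1 Parsers from Cancellation

**Theorem 4.1.** *Assume all the cancellation axioms. Every type built from literals, $I,0,\top$, tensor, binary $\oplus$ and $\&$, Kleene star and the two residuals is weakly equivalent to a regular expression that can be computed from it. Hence it has a parser. For such types, $A\vdash B$ holds if and only if $\mathcal L(A)\subseteq\mathcal L(B)$, which is decidable.*

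*Proof.* The connectives respect weak equivalence. So it suffices to treat $A\mathbin{\&}B$, $B/A$ and $A\backslash B$ for regular expressions $A,B$. We use Lemma 3.1 throughout.

Choose regular expressions $Y$ for $\mathcal L(A)\cap\mathcal L(B)$ and $Y'$ for $\mathcal L(A)\setminus\mathcal L(B)$. Then
$$Y\vdash A\mathbin{\&}B\vdash(Y\oplus Y')\mathbin{\&}B\vdash Y.$$

For $B/A$, let $Y_1,\dots,Y_n$ be regular expressions for the classes of the syntactic congruence of $\mathcal L(B)$. Let $Y$ be the sum of those $Y_i$ with $\mathcal L(Y_i\cdot A)\subseteq\mathcal L(B)$. Then $Y\vdash B/A$. For each remaining $Y_i$ there is $v\in\mathcal L(A)$ such that $\mathcal L(Y_i)v$ is disjoint from $\mathcal L(B)$. Hence
$$((B/A)\mathbin{\&}Y_i)\cdot\lceil v\rceil\vdash B\mathbin{\&}Y_i\cdot\lceil v\rceil\vdash0 .$$
Cancelling the letters of $v$ gives $(B/A)\mathbin{\&}Y_i\vdash0$. Since $\top\vdash\bigoplus_iY_i$, distributivity gives $B/A\vdash Y$. The other residual is symmetric.

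The last assertion follows from Lemma 3.1 and soundness. ∎

### 4.2 Removing the Additives

The rest of this section uses no cancellation axioms. We temporarily allow type variables, and call the resulting expressions *schemes*. An entailment between schemes is asserted for every substitution of closed types.

A *positive scheme* is built from variables, literals, $I$ and $\top$ by tensor and binary $\oplus$ and $\&$. A *Lambek scheme* is built from variables, literals and $\top$ by tensor and residuals.

**Construction 4.2.** Reserve variables $S,S'$. For Lambek schemes $A,B$ put
$$\begin{aligned}
A\vee B&=\Big(\big(Z/(\top\cdot S\cdot A)\big)\cdot\big(Z/(\top\cdot S\cdot B)\big)\cdot S\Big)\backslash(\top\cdot Z),\\
A\wedge B&=\big((A\cdot S')\vee(B\cdot S'\cdot\mathsf{Char}^\circ\cdot\top)\big)/(S'\cdot\top).
\end{aligned}$$
Each occurrence of $\vee$ has its own fresh variable $Z$, and $\mathsf{Char}^\circ$ is the iterated $\vee$ of the literals. For a positive scheme $G$, the Lambek scheme $G^\circ$ is obtained by replacing $\oplus$ with $\vee$, $\&$ with $\wedge$, and $I$ with $S\backslash S$.

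**Lemma 4.3.** *$G\vdash G^\circ$ for every positive scheme $G$.*

*Proof.* Write the denominator of $A\vee B$ as $Y_A\cdot Y_B\cdot S$. Using $Y_B\vdash\top$ and $I\vdash\top$ respectively, we have
$$Y_A\cdot Y_B\cdot S\cdot A\vdash Z,\qquad Y_A\cdot Y_B\cdot S\cdot B\vdash Y_A\cdot Z.$$
Both right sides entail $\top\cdot Z$, so $A\oplus B\vdash A\vee B$. By (1),
$$(A\mathbin{\&}B)\cdot S'\cdot\top\vdash A\cdot S'\oplus B\cdot S'\cdot\mathsf{Char}\cdot\top,$$
so $A\mathbin{\&}B\vdash A\wedge B$. Finally $I\vdash S\backslash S$. The lemma follows by induction on $G$. ∎

Lemma 5.6 will supply the converse for the valuations and words that we need.

### 4.3 Turing Machines

A *machine* $M$ is a deterministic Turing machine with one two-way infinite tape and two halting states, *yes* and *no*, neither of them initial. The input $w=w_1\cdots w_n\in\Sigma^*$ occupies positions $1,\dots,n$, and the head starts at position $0$.

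Let $Q$ consist of the tape symbols and the pairs of a state and a tape symbol. Write $\square$ for the blank and $q_{\rm init}$ for the initial state scanning a blank. As usual, a function $f:Q^3\to Q$ gives the next content of a position from its present content and that of its two neighbours. Halted configurations stay fixed.

For $t,p\ge0$, let $\sigma(t,p)\in Q$ be the content of position $p-t-2$ at time $t$. The shift makes each entry depend only on entries with no larger coordinate:
$$\begin{aligned}
\sigma(t,0)=\sigma(t,1)&=\square,\\
\sigma(t+1,p+2)&=f\big(\sigma(t,p),\sigma(t,p+1),\sigma(t,p+2)\big).
\end{aligned}$$
Row $0$ is $\square\,\square\,q_{\rm init}\,w_1\cdots w_n\,\square\,\square\cdots$. Let $h_t$ be the column of the head at time $t$. Then $h_0=2$ and $0\le h_{t+1}-h_t\le2$.

**Construction 4.4.** Take variables $O$ for the origin of the grid, $E$ for the end of the input, and $N_q$ for $q\in Q$. Let $D$ be the tensor of all the $N_q$, associated to the left. Put
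$$H=(\top\cdot O)\backslash\big(D/(O\cdot\top)\big),\qquad \mathsf{Org}=O\cdot\top\cdot O,\qquad C=\mathsf{Char}\oplus E,$$
$$P_q=N_q\mathbin{\&}\mathsf{Char}\cdot\top,\qquad P=\bigoplus_qP_q,\qquad \bar P_q=\bigoplus_{q'\ne q}P_{q'}.$$
The following rules each have a premise and a label. Here $q,q',q''$ range over $Q$, and $c$ ranges over $\Sigma$.

| Rule | Premise | Label |
|---|---|---|
| border | $\top\cdot\mathsf{Org}\cdot(I\oplus\mathsf{Char})$ | $\square$ |
| start | $\mathsf{Org}\cdot\mathsf{Char}^2$ | $q_{\rm init}$ |
| input | $\mathsf{Org}\cdot\mathsf{Char}^2\cdot\top\cdot c$ | $c$ |
| blank | $\mathsf{Org}\cdot\top\cdot E\cdot\top$ | $\square$ |
| step | $(\mathsf{Char}\cdot P_q\cdot C^2)\mathbin{\&}(\mathsf{Char}\cdot P_{q'}\cdot C)\mathbin{\&}(\mathsf{Char}\cdot P_{q''})$ | $f(q,q',q'')$ |

The *violation* of a rule with premise $Y$ and label $q$ is $Y\mathbin{\&}\bar P_q$. Let $\mathsf{In}$ be the sum of the violations of the input rules, and $\mathsf{Viol}$ the sum of all the other violations. Let $\mathsf{Yes}$ be the sum of the $P_q$ where $q$ carries the state *yes*, and $\mathsf{Run}$ the sum of those where $q$ carries a non-halting state. Define
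$$\begin{aligned}
\mathsf{Bad}&=\top\cdot\big(\mathsf{Viol}\oplus\mathsf{In}\cdot\top\cdot E\oplus P\cdot P\oplus(I\mathbin{\&}\top\cdot O\cdot\top)\big)\cdot\top,\\
G&=\mathsf{Bad}\oplus\top\cdot\mathsf{Yes}\cdot\top\oplus\mathsf{Run}\cdot\top\oplus\top\cdot\mathsf{Run}\cdot(I\oplus C),\\
A_M&=(\top\cdot O\cdot H\cdot O\cdot a\cdot a)\backslash\big(G^\circ/(E\cdot\top)\big).
\end{aligned}$$

The scheme $G$ is positive, so $A_M$ is a Lambek scheme. It is computable from $M$ and does not depend on $w$. The last two summands of $G$ say that the grid has too few rows or too few columns.

**Lemma 4.5.** *If $M$ answers yes on $w$, then $\lceil w\rceil\vdash A_M$.*

*Proof.* Let $C_1,C_2,\dots$ be the sequence $a,a,w_1,\dots,w_n,E,\mathsf{Char},\mathsf{Char},\dots$. Thus $C_{n+3}=E$, and $C_p\vdash C$ for all $p$. Put
$$\Delta_{t,p}=\mathsf{Char}^t\cdot O\cdot H\cdot O\cdot C_1\cdots C_p,\qquad
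W_p=\begin{cases}\mathsf{Bad}/(\top\cdot E)&p<n+3,\\ \mathsf{Bad}&p\ge n+3.\end{cases}$$
Since $\top\cdot\mathsf{Bad}\cdot\top\vdash\mathsf{Bad}$, we have
$$\mathsf{Bad}\vdash W_p,\qquad\mathsf{Char}\cdot W_p\vdash W_p,\qquad W_p\cdot C_{p+1}\vdash W_{p+1}.\tag{2}$$

*Every cell has a label.* Applying $H$ gives $\Delta_{t,p}\vdash D$. By (1), $N_q\vdash I\oplus P_q$, and multiplying out gives $D\vdash I\oplus P\oplus P\cdot P\cdot\top$. Also $\Delta_{t,p}\vdash\top\cdot O\cdot\top$. By distributivity,
$$\Delta_{t,p}\vdash P\oplus\mathsf{Bad}.\tag{3}$$

*Every cell has the right label.* We prove by induction on $t$ that
$$\Delta_{t,p}\vdash P_{\sigma(t,p)}\oplus W_p.\tag{4}$$
We first find a rule with label $\sigma(t,p)$ whose premise $Y$ satisfies $\Delta_{t,p}\vdash Y\oplus W_p$. If $p\le1$, use the border rule. If $t=0$ and $p\ge2$, use the start, input or blank rule, according as $p=2$, $3\le p\le n+2$ or $p\ge n+3$. In these cases $\Delta_{t,p}\vdash Y$ directly.

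Otherwise, for $j=0,1,2$, the type $\Delta_{t,p}$ is $\mathsf{Char}\cdot\Delta_{t-1,p-j}$ followed by its last $j$ columns. The induction hypothesis and (2) give
$$\Delta_{t,p}\vdash\mathsf{Char}\cdot P_{\sigma(t-1,p-j)}\cdot C^j\oplus W_p.$$
By distributivity, these three entailments give the required one for a step rule.

Combining this with (3), we get
$$\Delta_{t,p}\vdash P_{\sigma(t,p)}\oplus(Y\mathbin{\&}\bar P_{\sigma(t,p)})\oplus W_p.$$
The middle summand entails $W_p$. For an input rule this holds because $p<n+3$ and $\mathsf{In}\cdot\top\cdot E\vdash\mathsf{Bad}$. For the other rules it holds because $\mathsf{Viol}\vdash\mathsf{Bad}$. This proves (4).

*Every grid satisfies $G$.* By residuation and Lemma 4.3, it suffices to derive $\top\cdot\Delta_{0,n+3}\cdot\top\vdash G$. Let $M$ halt at time $\theta$, and put $p^*=\max(n+3,h_\theta)$. By (1), the left side splits into finitely many cases
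$$U\cdot\Delta_{t,p}\cdot U'\qquad(0\le t\le\theta,\ \ n+3\le p\le p^*).$$
Here $U=\top$ if $t=\theta$ and $U=I$ otherwise. Likewise $U'=\top$ if $p=p^*$ and $U'=I$ otherwise.

Fix a case, and let $\tau\le t$ be largest with $h_\tau\le p$. By (4) and (2), the case entails
$$\mathsf{Bad}\ \oplus\ U\cdot\mathsf{Char}^{t-\tau}\cdot P_{\sigma(\tau,h_\tau)}\cdot C^{p-h_\tau}\cdot U'.$$
The second summand entails $G$ in each of the three possible situations.

- If $\tau=\theta$, it entails $\top\cdot\mathsf{Yes}\cdot\top$.
- If $\tau=t<\theta$, then $U=I$, and it entails $\mathsf{Run}\cdot\top$.
- If $\tau<t$, then $p<h_{\tau+1}\le\min(h_\tau+2,p^*)$. So $U'=I$ and $p-h_\tau\le1$, and it entails $\top\cdot\mathsf{Run}\cdot(I\oplus C)$. ∎

## 5 Denotational Semantics and Lower Bounds

### 5.1 Factorial Models

We work in classical set theory with a universe of small sets. We change the grammar semantics in three ways. Several letters may count as the same literal, some strings may be absent, and absent strings may appear at a later stage.

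**Definition 5.1.** A *coloured alphabet* is a finite set $\Gamma\supseteq\Sigma$ with a map $\pi:\Gamma\to\Sigma$ that fixes $\Sigma$. We extend the colouring $\pi$ to words. A language $F\subseteq\Gamma^*$ is *factorial* if it is nonempty and contains every contiguous subword, or *factor*, of each of its words.

A *factorial model* is a family $(F_\alpha)$ of factorial languages over $\Gamma$, indexed by a finite poset of *stages*, with $F_\alpha\subseteq F_\beta$ whenever $\alpha\le\beta$. A *grammar* in the model assigns a set $A(\alpha,x)$ to each $x\in F_\alpha$, with functorial maps $A(\alpha,x)\to A(\beta,x)$ for $\alpha\le\beta$. Morphisms are natural transformations.

**Theorem 5.2.** *Every factorial model soundly interprets $\mathrm{Lambek}^D$.*

*Proof.* The grammars form a functor category, so limits and colimits exist and are pointwise. The unit is a singleton at $\varepsilon$, the literal $c$ is a singleton at each letter of colour $c$, and both are empty elsewhere. Put
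$$(A\cdot B)(\alpha,x)=\coprod_{x=yz}A(\alpha,y)\times B(\alpha,z).$$
This is well defined because $F_\alpha$ is factorial, and rebracketing of splittings makes it monoidal. An element of $(B/A)(\alpha,x)$ is a family of functions
$$A(\beta,y)\to B(\beta,xy)\qquad(\beta\ge\alpha,\ xy\in F_\beta)$$
natural in $\beta$. Currying shows that $-/A$ is right adjoint to $-\cdot A$. The other residual is symmetric.

We therefore have a complete, cocomplete, biclosed monoidal category. The interpretation of the unit, tensor, residuals, indexed additives and equalizers in [14, Appendix B], and the proofs of their equations, use only this structure. Non-linear types are interpreted as sets, $\uparrow A$ as $\mathrm{Hom}(I,A)$, and the linear universe as the set of grammars with small values.

Interpret $\mathit{SPF}\,X$ as the set of well-founded expression trees, and define $\mathsf{el}$ and $\mathsf{map}$ by recursion. A small family of such trees determines an endofunctor built from projections, constants, tensors, small sums and small products. It preserves colimits of $\lambda$-chains for a small infinite regular cardinal $\lambda$ exceeding all the arities. By Adámek's theorem [1], stage $\lambda$ of its initial chain is an initial algebra. This algebra has small values, and it interprets $\mathsf{roll}$, $\mathsf{fold}$ and their equations.

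Distributivity and $\sigma$-disjointness hold pointwise, because they hold in sets. Each letter has exactly one colour, so $\mathsf{String}\cong I\oplus\mathsf{Char}\cdot\mathsf{String}$ implies, by induction on $|x|$, that $\mathsf{String}(\alpha,x)$ is a singleton. Hence $\mathsf{String}\cong\top$. ∎

For a factorial language $F$, define $[A]_F\subseteq F$ by
$$[c]_F=\pi^{-1}(c)\cap F,\qquad [I]_F=\{\varepsilon\},\qquad [A\cdot B]_F=[A]_F[B]_F\cap F,$$
$$[B/A]_F=\{x\in F:\ xy\in[B]_F\text{ whenever }y\in[A]_F\text{ and }xy\in F\}.$$
The clause for $A\backslash B$ is symmetric, and $0,\top,\oplus,\&$ are $\emptyset,F,\cup,\cap$. By induction on a type built from these connectives, at a *maximal* stage $\alpha$ we have
$$A(\alpha,x)\neq\emptyset\iff x\in[A]_{F_\alpha}.\tag{5}$$

Say that $F$ *satisfies* $0/c\vdash0$ if every word of $F$ extends within $F$, on the right, by a letter of colour $c$. The definition for $c\backslash0\vdash0$ is symmetric. If every $F_\alpha$ satisfies a cancellation axiom, the left side of that axiom is the empty grammar, so the model interprets it.

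**Definition 5.3.** Let $\mathsf T$ extend $\mathrm{Lambek}^D$ by an r.e. set of constants and equations, and let $\kappa$ be a cancellation axiom. We say that $\mathsf T$ *omits* $\kappa$ if it has an interpretation in every factorial model whose languages satisfy all the cancellation axioms other than $\kappa$.

Each theory $\mathsf T$ of Theorem 1.1 omits some $\kappa$. It still does so after we add any r.e. set of axioms that do not mention linear types and are true in sets, such as excluded middle.

**Lemma 5.4.** *Suppose that $\mathsf T$ omits $\kappa$, and that the factorial language $F\subseteq\Gamma^*$ satisfies the other cancellation axioms. If a Lambek type $A$ has a parser in $\mathsf T$, then $[A]_F=[A]_{\Gamma^*}\cap F$.*

*Proof.* Take a stage $0$ below two incomparable stages $1$ and $2$, with $F_0=F_1=F$ and $F_2=\Gamma^*$. This is a model of $\mathsf T$. For $x\in F$, the parser gives an element of $A(0,x)$ or of $A_\neg(0,x)$, and this element maps to both later stages. In the first case $A(1,x)$ and $A(2,x)$ are both nonempty. In the second case disjointness makes both empty. Now apply (5). ∎

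**Corollary 5.5.** *In $\mathrm{Lambek}^D$, neither $b/a$ nor the derivative $a\backslash b$ has a parser.*

*Proof.* Let $\Gamma=\Sigma\cup\{s\}$, with $s$ coloured $b$, and let $F$ consist of the words with no factor $sa$. Then $s\in[b/a]_F$, whereas $[b/a]_{\Gamma^*}=\emptyset$. The other case is symmetric. ∎

### 5.2 A Countermodel for the Answer *No*

A *valuation* $\eta$ over $\Gamma$ assigns a subset of $\Gamma^*$ to each variable. The clauses above, with $F=\Gamma^*$, then give a value $[A]_\eta$ to each scheme.

**Lemma 5.6.** *Let $G$ be a positive scheme. Suppose that $\eta(S)=\{\#\}$ and $\eta(S')=\{\natural\}$ for distinct letters $\#,\natural\in\Gamma\setminus\Sigma$. Then $\eta$ extends to the fresh variables of $G^\circ$ so that every word of $[G^\circ]_\eta$ containing neither letter belongs to $[G]_\eta$.*

*Proof.* Working from the inside out, give the variable $Z$ of $A\vee B$ the value $\Gamma^*\#([A]_\eta\cup[B]_\eta)$. The two residuals in the denominator then have value $\Gamma^*$, so the denominator contains the word $\#$. The numerator has value $\eta(Z)$. Hence $x\in[A\vee B]_\eta$ implies $\#x\in\eta(Z)$. If $x$ has no $\#$, it follows that $x\in[A]_\eta\cup[B]_\eta$. In particular $\varepsilon\notin[\mathsf{Char}^\circ]_\eta$.

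Now let $x\in[A\wedge B]_\eta$ contain neither marker. By the previous paragraph, both $x\natural$ and $x\natural a$ belong to
$$[A]_\eta\,\natural\ \cup\ [B]_\eta\,\natural\,[\mathsf{Char}^\circ]_\eta\,\Gamma^*.$$
Each has exactly one $\natural$. The first word therefore forces $x\in[A]_\eta$, and the second forces $x\in[B]_\eta$.

Finally $[S\backslash S]_\eta=\{\varepsilon\}$, and factors of a word without markers have no markers. Induction on $G$ completes the proof. ∎

To remove variables later, we need a condition on numerators. The *target* of $B/A$ or $A\backslash B$ is the target of $B$, and any other scheme is its own target. A Lambek scheme is *guarded* for $\eta$ if the target of each of its residual subexpressions has the form $X$ or $Y\cdot X$, where $X$ is a variable and $\varepsilon\in[Y]_\eta$.

**Lemma 5.7.** *If $M$ answers no on $w$, there is a valuation $\eta$ over a coloured alphabet such that $A_M$ is guarded for $\eta$ and $w\notin[A_M]_\eta$.*

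*Proof.* Let $\Gamma=\Sigma\cup\{o,e,\#,\natural\}$, with the new letters coloured $a$. Let $M$ halt at time $\theta$, and put
$$v=aa\,w\,e\,a^{h_\theta},\qquad z=a^\theta oo\,v.$$
The factors of $z$ containing $oo$ are the *cells* $z_{t,p}=a^too\,v_1\cdots v_p$, for $t\le\theta$ and $p\le|v|$. They are distinct words, and each occurs once in $z$. Partition the words of $\Gamma^*$ containing $oo$ into sets $\Lambda_q$, possibly empty, so that $z_{t,p}\in\Lambda_{\sigma(t,p)}$. Set
$$\eta(O)=\{o\},\qquad\eta(E)=\{e\},\qquad\eta(N_q)=\Lambda_q\cup\{\varepsilon\},$$
and interpret the other variables as in Lemma 5.6. Then $[P_q]_\eta=\Lambda_q$ and $[C]_\eta=\Gamma$. Every word containing $oo$ lies in $[D]_\eta$, so $\varepsilon\in[H]_\eta$. The targets of residuals in $A_M$ are $D$, $S$, and schemes $Z$ or $\top\cdot Z$. Thus $A_M$ is guarded.

We claim that $z\notin[G]_\eta$. The factors of $z$ that satisfy the premises of the rules are as follows.

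- For the border rule, they are the cells with $p\le1$.
- For the start rule, the only one is $z_{0,2}$.
- For the blank rule, they are the $z_{0,p}$ with $p\ge n+3$.
- For the step rule with $q,q',q''$, they are the cells $z_{t+1,p+2}$ with $(q,q',q'')=(\sigma(t,p),\sigma(t,p+1),\sigma(t,p+2))$.
- For the input rule with $c$, those followed later by $e$ are the $z_{0,p}$ with $3\le p\le n+2$ and $w_{p-2}=c$.

Each listed cell has the label that its rule requires, and no other. So no factor of $z$ satisfies $\mathsf{Viol}$ or $\mathsf{In}\cdot\top\cdot E$. A word in $[P\cdot P]_\eta$ has at least four letters $o$, and $[I\mathbin{\&}\top\cdot O\cdot\top]_\eta$ is empty. Hence $z\notin[\mathsf{Bad}]_\eta$.

No cell carries the state *yes*. A cell that is a prefix of $z$ lies in row $\theta$, where the machine has halted. Every head lies in a column at most $h_\theta<|v|-1$, so none lies in the last two columns. This excludes the other three summands of $G$ and proves the claim.

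By Lemma 5.6, $z\notin[G^\circ]_\eta$. But $a^\theta ooaa\in[\top\cdot O\cdot H\cdot O\cdot a\cdot a]_\eta$ and $ea^{h_\theta}\in[E\cdot\top]_\eta$. Therefore $w\notin[A_M]_\eta$. ∎

### 5.3 Removing the Variables

The failure of a single cancellation axiom is enough to simulate any number of variables.

**Lemma 5.8.** *Fix a cancellation axiom $\kappa$. There are Lambek types $L_i,R_i$, computable from $i\ge1$, with the following properties. Write $V_i=L_i\backslash(0/R_i)$.*

1. *For every coloured alphabet $\Gamma$, one of $[L_i]_{\Gamma^*}$ and $[R_i]_{\Gamma^*}$ is empty. Hence $[V_i]_{\Gamma^*}=\Gamma^*$.*
2. *For every valuation $\eta$ of $X_1,\dots,X_k$ over $\Gamma$, there is a factorial language $F\supseteq\Gamma^*$ over a larger coloured alphabet that satisfies all cancellation axioms other than $\kappa$, and has*
$$[V_i]_F=\eta(X_i)\cup(F\setminus\Gamma^*)\qquad(1\le i\le k).$$

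*Proof.* Name the letters so that $\kappa$ concerns $a$. We treat $0/a\vdash0$. The other case follows by reversing all words and types, since $(L\backslash0)/R$ and $L\backslash(0/R)$ are weakly equivalent. Put
$$J=0/a,\qquad L_i=J\cdot\lceil b^ia\rceil,\qquad R_i=R=\big((b\cdot b)/J\big)\cdot J.$$
Property 1 holds because $[J]_{\Gamma^*}=\emptyset$.

For property 2, add letters $r,s$ of colour $b$. Let $F$ consist of the words with no factor of these forms:

- (i) $s\,g$, where $g$ is a letter of colour $a$;
- (ii) $r\,y\,s$, where $y\ne\varepsilon$;
- (iii) $s\,u\,x\,r\,s$, where for some $1\le i\le k$ we have $\pi(u)=b^ia$ and either $x\in\eta(X_i)$ or $x\notin\Gamma^*$.

Every forbidden word contains $s$, so $\Gamma^*\subseteq F$. Every forbidden word begins with $r$ or $s$, so any letter of $\Sigma$ may be prepended to a word of $F$. Appending a letter of $\Sigma$ can only create a factor of form (i). Thus $F$ satisfies the cancellation axioms other than $\kappa$, and $[J]_F$ consists of the words of $F$ that end in $s$.

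Next we show that $[R]_F=\{rs\}$. By (ii), the only $j\in[J]_F$ with $rj\in F$ is $j=s$. So $r\in[(b\cdot b)/J]_F$ and $rs\in[R]_F$. Conversely, let $yj\in F$ with $y\in[(b\cdot b)/J]_F$ and $j\in[J]_F$. Then $|yj|=2$, so $|y|\le1$. If $y\ne r$, then $ybbs\in F$ and $bbs\in[J]_F$, but $ybbs$ is too long to lie in $[b\cdot b]_F$. Hence $y=r$ and $j=s$.

It follows that a word $x\in F$ lies in $[V_i]_F$ exactly when $F$ contains no word $s\,u\,x\,r\,s$ with $\pi(u)=b^ia$. If $x\in\eta(X_i)$ or $x\notin\Gamma^*$, these words are all forbidden by (iii).

Suppose instead that $x\in\Gamma^*\setminus\eta(X_i)$, and consider $s\,b^ia\,x\,r\,s$. It has no factor of form (i), since $i\ge1$, and none of form (ii). A factor of form (iii) would be the whole word. The words $b^ja$ form a prefix code, so that factor would have the same $i$ and the same $x$, which is impossible. So the word lies in $F$, and $x\notin[V_i]_F$. ∎

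For a Lambek scheme $A$ in the variables $X_i$, let $\widehat A$ be the Lambek type obtained by substituting $V_i$ for $X_i$.

**Lemma 5.9.** *With $\eta$ and $F$ as in Lemma 5.8, if $A$ is guarded for $\eta$, then $[\widehat A]_F\cap\Gamma^*=[A]_\eta$.*

*Proof.* We induct on subexpressions. Variables, literals and $\top$ are immediate. The tensor case holds because $\Gamma^*\subseteq F$ is closed under factors and concatenation.

Consider $B/B'$, the other residual being symmetric. The target of $B$ is $X_i$ or $Y\cdot X_i$, and in the second case $\varepsilon\in[\widehat Y]_F$ by induction. So after substitution the value of the target contains $F\setminus\Gamma^*$. An extension of a word outside $\Gamma^*$ is also outside $\Gamma^*$. This containment therefore passes from a numerator to its residuals, and $[\widehat B]_F\supseteq F\setminus\Gamma^*$.

For $x\in\Gamma^*$, the condition that $xy\in F$ implies $xy\in[\widehat B]_F$ is thus automatic when $y\notin\Gamma^*$. By induction, the conditions for $y\in[\widehat{B'}]_F\cap\Gamma^*$ say exactly that $x\in[B/B']_\eta$. ∎

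### 5.4 The Lower Bounds

We have said nothing about machines that run forever. A self-reference argument in the style of Shepherdson [15] makes this unnecessary.

**Lemma 5.10.** *Let $\Phi(M,w)$ be an r.e. relation that holds when $M$ answers yes on $w$ and fails when $M$ answers no on $w$. For every r.e. $K\subseteq\Sigma^*$ there is a machine $M$ with $K=\{w:\Phi(M,w)\}$.*

*Proof.* By Kleene's recursion theorem, there is a machine $M$ that, on input $w$, alternates between searching for evidence that $w\in K$ and searching for evidence of $\Phi(M,w)$. It answers *yes* if the first search succeeds first, and *no* if the second does. The second outcome contradicts the hypothesis on $\Phi$. So if $w\in K$, the answer is *yes* and $\Phi(M,w)$ holds. If $w\notin K$, neither search succeeds, so $\Phi(M,w)$ fails. ∎

**Theorem 5.11.** *Let $|\Sigma|\ge2$, and let $\mathsf T$ omit a cancellation axiom. For every r.e. $K\subseteq\Sigma^*$ there is a Lambek type $A$ with $\mathcal L(A)=\Sigma^*$ and*
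$$\{w:\lceil w\rceil\vdash A\text{ in }\mathsf T\}=K.$$

*Proof.* Let $\Phi(M,w)$ say that $\lceil w\rceil\vdash\widehat{A_M}$ in $\mathsf T$. If $M$ answers *yes*, this holds by Lemma 4.5. If $M$ answers *no*, Lemmas 5.7–5.9 give a one-stage model $F$ of $\mathsf T$ with $w\notin[\widehat{A_M}]_F$. Since $w\in[\lceil w\rceil]_F$, the entailment fails by (5).

Apply Lemma 5.10 and take $A=\widehat{A_M}$. The target of $A_M$ has the form $\top\cdot Z$. By Lemma 5.8(1), its instance has language $\Sigma^*$, and hence so does $A$. ∎

Take $K$ undecidable. Then, for one fixed Lambek type, no computable function of $|w|$ bounds the size of the shortest $\mathrm{Lambek}^D$ derivation of a derivable string $w$.

**Theorem 5.12.** *Let $|\Sigma|\ge2$, and let $\mathsf T$ omit a cancellation axiom. Each of the following properties of Lambek types in $\mathsf T$ is $\Sigma^0_1$-complete: having a parser, being unambiguous, being weakly equivalent to $0$, and being strongly equivalent to $0$. Hardness holds already for types that denote the empty grammar.*

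*Proof.* The properties are r.e. Let $X_1,\dots,X_{k-1}$ be the variables of $A_M$, and put
$$B_{M,w}=L_k\cdot(V_k/\widehat{A_M})\cdot\lceil w\rceil\cdot R_k\cdot\top\cdot\top,$$
leaving out $\lceil w\rceil$ if $w=\varepsilon$. Write $B$ for this type. By Lemma 5.8(1), $[B]_{\Gamma^*}=\emptyset$ for every coloured alphabet $\Gamma$.

Suppose that $M$ answers *yes* on $w$. Lemma 4.5 gives
$$B\vdash L_k\cdot V_k\cdot R_k\cdot\top\cdot\top\vdash0.$$
So $B$ is weakly equivalent to $0$, and it has a parser with $B_\neg=\top$. Any type $Y$ with $Y\vdash0$ is a retract of $Y\mathbin{\&}0\cong0$, so parallel maps out of $Y$ are equal. Taking $Y=B\mathbin{\&}B$ shows that $B$ is unambiguous. Taking $Y=B$ and $Y=0$ shows that the equivalence is strong.

Suppose that $M$ answers *no* on $w$. Extend the valuation of Lemma 5.7 by $\eta(X_k)=\Gamma^*\setminus\{w\}$, and take $F$ from Lemma 5.8. Then $[V_k]_F=F\setminus\{w\}$, and $w\notin[\widehat{A_M}]_F$ by Lemma 5.9. Hence $\varepsilon\in[V_k/\widehat{A_M}]_F$. Since $w\notin[V_k]_F$, there are $u\in[L_k]_F$ and $v\in[R_k]_F$ with $uwv\in F$. Thus $uwv\in[B]_F$.

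So $B$ is not equivalent to $0$ in either sense, and by Lemma 5.4 it has no parser. Moreover $uwvg\in F$ for some letter $g$ of colour $b$. This word has at least two parses of $B$, because $g$ can be given to either final $\top$. So the two projections out of $B\mathbin{\&}B$ differ in the model, and $B$ is not provably unambiguous.

For each of the four properties, let $\Phi(M,w)$ say that $B_{M,w}$ has it. Apply Lemma 5.10 with a $\Sigma^0_1$-complete $K$. For the resulting $M$, the map $w\mapsto B_{M,w}$ is a many-one reduction from $K$. ∎

Theorems 4.1, 5.11 and 5.12 together prove Theorem 1.1.

## 6 Related and Future Work

### 6.1 Related Work

*Grammars as types.* The calculus, its notion of parser, and the automata constructions that we use are due to Schaefer et al. [14]. Their semantics builds on Elliott's [5]. Our results do not affect the soundness of their parsers. They limit what can be derived from the stated rules, as opposed to what can be proved directly about the model. Residuals of regular languages are classical [3], and Theorem 4.1 identifies axioms that make this theory available inside the calculus. Our tensor is an instance of Day convolution [4], applied to the partial concatenation of a factorial language.

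*Undecidable extensions of the Lambek calculus.* Adding distributive additives preserves decidability, as Kozak showed [8]. Kanovich, Kuznetsov and Scedrov [7] prove undecidability with one residual, conjunction and a unit that obeys extra laws valid for languages. As in our theorems, their result covers a range of sound extensions. Buszkowski [2] and Kuznetsov [9, 10] obtain lower bounds with Kleene star, in [10] without additives but with an infinitary rule.

The closest construction is that of Galatos, Jipsen, Knudstorp and Ramanayake [6]. They show that distributive residuated lattices have an undecidable equational theory once a weak negation is added. They too obtain the two directions of a grid by multiplying on the left and on the right, and they spread labels with a two-sided residual.

All these reductions use variables and connectives beyond Lambek's three. The types in Theorems 5.11 and 5.12 use neither, although derivations may use the whole calculus. The steps that make this possible are Construction 4.2 and Lemma 5.8.

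*Borrowed techniques.* Our $A\vee B$ is related to the multiplicative join constructions of Lambek [11] and Pentus [13]. Lemma 5.10 is Shepherdson's representability argument [15] in machine form. Kuznetsov [9] uses a similar separation between finitely provable and semantically false instances for action logic.

### 6.2 Future Work

*Smaller fragments.* Our lower bounds use two letters, the tensor and both residuals. We do not know whether they hold over one letter, without the tensor, or with only one residual. Corollary 5.5 shows that a single residual already gives a type with no parser.

*Strong equivalence.* Cancellation makes entailment complete for the types of Theorem 4.1, but it does not do the same for isomorphism. In the grammar semantics, $(a\oplus a)/a$ and $I\oplus I$ are isomorphic. Over $\Gamma^*$ with exactly two letters of colour $a$, all cancellation axioms hold, yet these types have four and two parses of $\varepsilon$ respectively. It remains to find further axioms that are complete for strong equivalence of these types.
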